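\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Db}{\overline{\mathbf{D}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\vr}{\mathrm{v}}
\newcommand{\Lb}{\overline{\Lambda}}
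\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Optimal issue of CAT bonds beyond finite-dimensional priors: comparison, optimal policies and sharp conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer issues CAT bonds while learning the intensity of the disasters, their severity and the law of the coupons. Baradel characterized the value function by a system of quasi-variational inequalities. He assumed independent parameters, a finite-dimensional posterior for the intensity, and a comparison principle. We remove these three hypotheses, for arbitrary Polish parameter spaces. If the transitions at claims and issues are weakly continuous, comparison holds at every prior under which the maximal intensity has a finite mean. The system is then solvable exactly when the terminal gain satisfies a compatibility condition at maturity. In that case the value function is continuous, it is the unique bounded viscosity solution at those priors, and an optimal policy exists. When all priors are allowed and the layers have a closed graph, three conditions on the laws give the required continuity. For a non-degenerate intensity and a time-homogeneous coupon law, they are also necessary for these conclusions to hold for every compatible gain.
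\end{abstract}

\section{Introduction}

A CAT bond lets an insurer pass a layer of its catastrophe risk to investors. The insurer pays a coupon while the bond runs, and collects a payoff if a disaster hits the layer before maturity. Choosing the dates and the layers is a problem of impulse control. It is also a statistical problem: disasters are rare, their frequency drifts with the climate, and the price asked by the market is discovered only by issuing.

Baradel \cite{B} joined these two aspects in one continuous-time Bayesian model, building on \cite{BBD}. His main result, \cite[Theorem 3.1]{B}, identifies the value function as the unique viscosity solution of a system of quasi-variational inequalities. It requires continuous transitions (Assumptions 3.1 and 3.2 there) and three further hypotheses. The parameters of the intensity, the severity and the coupon are independent. The posterior of the first stays in a finite-dimensional family with Lipschitz dynamics, and the two others stay in locally compact sets. Finally, the comparison principle is assumed, and \cite[Proposition 5.1]{B} reduces it to the existence of an auxiliary function.

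We show that these three hypotheses can be dropped. Under the continuity of the transitions alone, Theorem \ref{main} compares bounded semicontinuous sub- and super-solutions at every prior under which the maximal intensity is integrable. The priors may range over all the probability measures on a Polish space. The system has a solution if and only if the terminal gain is compatible with the boundary condition at maturity. This condition is not stated in \cite{B}, but it holds in the application treated there. For such gains we obtain continuity of the value function and an optimal policy, at all priors. The existence of an optimal policy is not addressed in \cite{B,BBD}.

We then ask whether the remaining continuity hypothesis can be dropped too. When all priors are allowed, Theorem \ref{sharp} derives it from three conditions on the laws. Under the structural assumptions stated there, the failure of any one of them produces a compatible gain for which the value function is discontinuous or no optimal policy exists.

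Control with an unknown Poisson intensity is also studied in \cite{BL}, for finitely many hidden states, and in \cite{BC}, where an intensity linear in the parameter leads to a finite-dimensional equation. An infinite-dimensional piecewise deterministic filter is treated in \cite{Ca} through a fixed point equation. For measure-valued martingales driven by a Brownian motion, \cite{CKLS} compares continuous solutions by reduction to finitely supported measures. Semicontinuous solutions of second order equations on the Wasserstein space are compared in \cite{BEHZ}. None of these results covers the system considered here.

The main difficulty is that the state space is not locally compact, and that the mean intensity is neither bounded nor weakly continuous. Instead of doubling the variables, we restrict the viscosity inequalities to a single trajectory without claims. Several ideas are borrowed. The first-event operator comes from the theory of piecewise deterministic processes \cite{Gu,CD,Da}. The passage from viscosity to Dini inequalities is classical in finite dimension \cite{Su}. Lemma \ref{varp} is a linear variational principle in the spirit of \cite{St,GM}, proved by an iteration as in \cite{BP}. Test functions with a signed unbounded part go back to \cite{CL}. Continuity of Bayesian updates is studied in \cite{Go,CP}, and in \cite{FKZ} for observation laws that are continuous in total variation. The auxiliary Lemmas \ref{F1} and \ref{F2} are of this kind, and the reduction to pairs of parameters in the second recalls pairwise sufficiency \cite{HS}.

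We set up the model in Section 2 and state the theorems in Section 3. Sections 4 and 5 prove Theorem \ref{main}, and Section 6 proves Theorem \ref{sharp}. Examples and limits are discussed in Sections 7 and 8.

\section{The framework}

\subsection{General framework}

Fix a horizon $T>0$, a maturity $\ell>0$, a maximal number $\kappa\ge1$ of running bonds, and a non-empty compact set $\A$ of bond types in a Euclidean space. The unknown parameter $\theta=(\lambda,\gamma,\upsilon)$ lies in a product $U:=U^\lambda\times U^\gamma\times U^\upsilon$ of Polish spaces. A prior is any element of $\cP(U)$, the set of Borel probability measures on $U$ with the weak topology. We write $\la m,f\ra:=\int f\,dm$, and $\|f\|$ for the supremum norm.

Given $\theta$, the claims form a Poisson random measure on $[0,T]\times E$ with intensity $\Lambda(s,\lambda)\,ds\,\Upsilon(\gamma,du)$, where $E$ is a Polish space of claim sizes. A bond of type $a$, issued at time $t$ when the output is $x\in\R^d$, gets a real coupon $r$ drawn from $Q(t,x,a,\upsilon)$ with an independent noise. It ends at age $\ell$, or earlier at the first claim in its layer $A_a\subset E$. We set
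\[
\Lambda_t(\theta):=\Lambda(t,\lambda),\qquad L_{t,s}:=\exp\Big(-\int_t^s\Lambda_\tau\,d\tau\Big),\qquad w:=1+\max_{t\le T}\Lambda_t .
\]

We often use the following standard fact. Suppose that $\nu_n\to\nu$ weakly, that the Borel functions $f_n$ are uniformly bounded, and that $f_n(y_n)\to f(y)$ whenever $y_n\to y$. Then $\la\nu_n,f_n\ra\to\la\nu,f\ra$.

\subsection{The CAT bonds and the output process}

A portfolio $b$ has $\kappa$ slots, and $\mathbf J$ denotes the set of occupied ones. Slot $j\in\mathbf J$ holds the characteristics $c_j=(x_j,r_j,a_j)\in\R^d\times\R\times\A$ recorded at issue, and the age $l_j\in[0,\ell)$. The set $\mathbf B$ of portfolios is the topological disjoint union, over $\mathbf J$, of these subsets of Euclidean spaces. Allowing $l_j=\ell$ gives $\overline{\mathbf B}$. The map $\fe:\overline{\mathbf B}\to\mathbf B$ empties the slots of age $\ell$.

An \emph{event} is a claim or an issue. The pair $(x,b)$ moves as follows.
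\begin{itemize}
\item Between events, $\dot x=\mu(t,x,c)$, where $c=(c_j)_{j\in\mathbf J}$ and $\mu$ includes the coupons. Ages grow at unit speed, and a bond is removed when it reaches age $\ell$.
\item A claim $u$ adds $\beta(t,x,u)+\sum_{j\in\mathbf J:\,u\in A_{a_j}}F(t,x,c_j,l_j,u)$ to $x$ and empties the slots in this sum. The result is denoted by $\mathfrak C_-(t,x,b;u)$.
\item An issue of type $a$ and coupon $r$ in an empty slot $j$ puts $((x,r,a),0)$ in that slot and adds $H(t,x,a)$ to $x$. The result is denoted by $\mathfrak C_+^j(t,x,b;r,a)$.
\end{itemize}
The next assumption is in force throughout.

\begin{assumption}
The maps $\Lambda\ge0$, $\mu$, $\beta$, $F$ and $H$ are continuous. For each $\mathbf J$, $\mu$ is Lipschitz in $(x,c)$, uniformly in $t$. The stochastic kernels $\Upsilon$ and $Q$ and the graph $\{(a,u):u\in A_a\}$ are Borel.
\end{assumption}

\subsection{Bayesian updates}

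Let $\mathfrak M_\gamma(m;u)$ be the conditional law of $\theta$ given $u$ under $m(d\theta)\Upsilon(\gamma,du)$. Let $\mathfrak M_\upsilon(m;r,t,x,a)$ be its conditional law given $r$ under $m(d\theta)Q(t,x,a,\upsilon)(dr)$. We take jointly Borel versions \cite[Proposition 7.27]{BS}. We write $\mathsf B(t,x,a,m)$ for the law of $(r,\mathfrak M_\upsilon(m;r,t,x,a))$ under the second measure.

Given $\theta$, there is no claim in $(t,s]$ with probability $L_{t,s}$, and the first claim has law $\Lambda_sL_{t,s}\,ds\,\Upsilon(\gamma,du)$. By the Bayes formula, a prior $m$ held at time $t$ therefore becomes
\[
m_s:=L_{t,s}\,m/\la m,L_{t,s}\ra
\]
if nothing happens until $s$. A claim $u$ at time $s$ turns $m_s$ into $\mathfrak M_\gamma(\Lambda_sm_s/\la m_s,\Lambda_s\ra;u)$, and the denominator is almost surely finite and positive. An issue at time $s$ turns $m_s$ into $\mathfrak M_\upsilon(m_s;r,s,x,a)$.

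\begin{definition}
A set $\M\subset\cP(U)$ is \emph{stable} if it is locally closed and if, for each $m\in\M$, it contains
\begin{itemize}
\item the normalizations of the measures $L_{t,s}m$, and of those $\Lambda_tm$ whose mass is finite and positive;
\item almost surely, $\mathfrak M_\gamma(m;u)$ and, for each $(t,x,a)$, $\mathfrak M_\upsilon(m;r,t,x,a)$.
\end{itemize}
\end{definition}

We fix a stable set $\M$. The main example is $\M=\cP(U)$. Locally compact sets are locally closed, so conjugate families such as those of \cite{B} are also allowed. The state $z=(t,x,b,m)$ lies in
\[
\D:=[0,T]\times\R^d\times\mathbf B\times\M .
\]
We define $\Db$ in the same way with $\overline{\mathbf B}$, and let $\fe$ act on $\Db$ through $b$. The subscript $T$ denotes the section $t=T$, and
\[
\D_1:=\{z\in\D:\la m,w\ra<\infty\}.
\]

For $z\in\Db$, the \emph{characteristic} $z_s=(s,x_s,b_s,m_s)$, $s\in[t,T]$, is the trajectory without events that starts from $z_t=\fe z$. It is right-continuous in $\D$. It jumps only at the \emph{maturity dates} of $z$, that is, the times in $(t,T]$ at which one of its bonds reaches age $\ell$. We set $p(z,s):=\la m,L_{t,s}\ra>0$.

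\subsection{The control and the gain function}

A \emph{decision} at $z\in\D$ is either the symbol $\dagger$, or a triple $(s,j,a)$ with $s\in[t,T]$, $a\in\A$ and $j$ empty in $b_s$. Under $(s,j,a)$, the next event is the first claim in $(t,s]$ if there is one. Otherwise it is the issue of a bond $a$ in slot $j$ at time $s$. Under $\dagger$, the next event is the first claim in $(t,T]$ if there is one. Otherwise the process ends at $z_T$.

A control $\phi$ takes a decision at the start and after each event, as a universally measurable function of the observed history. This is the usual explicit form of an adapted impulse control, see \cite{Da}. By induction on the events, the last component of the state is the conditional law of $\theta$ given the history. The number of events is finite by Lemma \ref{contr} below, so there is a final state $Z_T$. For a bounded Borel gain $g$ on $\D_T$, we set
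\[
J(z;\phi):=\mathbb E[g(Z_T)],\qquad \vr(z):=\sup_\phi J(z;\phi).
\]

\section{Value function characterization}

For a bounded universally measurable $\varphi$ on $\D$, define
\begin{align*}
\cN\varphi(z)&:=\iint\varphi\big(t,\mathfrak C_-(t,x,b;u),\mathfrak M_\gamma(m;u)\big)\,\Upsilon(\gamma,du)\,m(d\theta),\\
\cK^{j,a}\varphi(z)&:=\int\varphi\big(t,\mathfrak C^j_+(t,x,b;r,a),m'\big)\,\mathsf B(t,x,a,m)(dr,dm').
\end{align*}
We put $\cK^{j,a}\varphi:=-\infty$ if slot $j$ is occupied, and $\cK\varphi:=\sup_{j,a}\cK^{j,a}\varphi$. We extend $\cN\varphi$ to non-negative multiples of $m$ by homogeneity of degree one. When $\Lb(z):=\la m,\Lambda_t\ra$ is finite, we set
\[
\cJ\varphi(z):=\cN\varphi(t,x,b,\Lambda_tm).
\]
Backward induction on the number of occupied slots gives a unique function $\hat g$ on $\D_T$ such that $\hat g=\max\{g,\cK\hat g\}$. With $\cT$ the derivative along the characteristics, the system is
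\begin{align}
\min\{-\cT\varphi-\cJ\varphi+\Lb\varphi,\ \varphi-\cK\varphi\}&=0&&\text{on }\D_1\setminus\D_T,\label{pde}\\
\varphi&=\hat g&&\text{on }\D_T,\label{term}\\
\lim_{\D\ni z\to\bar z}\varphi(z)&=\max\{\varphi,\cK\varphi\}(\fe\bar z)&&\text{for }\bar z\in\Db\setminus\D.\label{lat}
\end{align}

An \emph{upper test function} is given, on the part of $\D_1$ with a fixed $\mathbf J$, by
\[
\varphi(z)=\psi\big(t,x,b,\la m,f_1(t,\cdot)\ra,\dots,\la m,f_n(t,\cdot)\ra\big)+\la m,\chi\ra .
\]
Here $\psi$ is $C^1$, the functions $f_i$, $\partial_tf_i$ and $\chi$ are continuous, and $|f_i|\le C$, $|\partial_tf_i|\le Cw$, $0\le\chi\le Cw$ for some constant $C$. A \emph{lower test function} is the opposite of an upper one. The operator $\cT$ acts by the chain rule, with
\[
\cT t=\cT l_j=1,\quad \cT c_j=0,\quad \cT x=\mu,\quad \cT\la m,f\ra=\la m,\partial_tf-(\Lambda_t-\Lb)f\ra .
\]
The only term that can be infinite is $\la m,\Lambda_t\chi\ra$. Thus $\cT\varphi\in[-\infty,\infty)$ for an upper test function.

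\begin{definition}
A bounded upper semicontinuous $W$ on $\D$ is a \emph{sub-solution} if the following hold. First,
\begin{equation}\label{visc}
\min\{-\cT\varphi-\cJ W+\Lb W,\ W-\cK W\}(z)\le0
\end{equation}
whenever $\varphi$ is an upper test function and $W-\varphi$ has a local maximum, relative to $\D_1$, at $z\in\D_1\setminus\D_T$. Second, $W$ satisfies \eqref{term} and \eqref{lat} with $\le$ and $\limsup$.

A \emph{super-solution} is a bounded lower semicontinuous function satisfying the reverse inequalities, with lower test functions, local minima and $\liminf$. A bounded function is a \emph{viscosity solution} if its upper semicontinuous envelope is a sub-solution and its lower semicontinuous envelope is a super-solution.
\end{definition}

\begin{remark}
Three conventions differ from \cite{B}. The insurer chooses the slot, which is immaterial when the data are symmetric in the slots. The function $\hat g$ accounts for several issues at time $T$; it equals the terminal datum $\max\{g,\cK g\}$ of \cite{B} if $\kappa=1$ or $\cK g\le g$. Finally, test functions depend on moments of $m$, since no parametrization is available, and the non-local terms act on $W$ itself.
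\end{remark}

The next assumption is the counterpart of \cite[Assumptions 3.1 and 3.2]{B}.

\begin{assumption}\label{feller}
\emph{(F1)} $\cN\varphi$ is continuous on $\D$ for each bounded continuous $\varphi$. \emph{(F2)} The kernel $\mathsf B$ is weakly continuous on $[0,T]\times\R^d\times\A\times\M$.
\end{assumption}

We call $g$ \emph{compatible} if $\hat g\circ\fe$ is continuous on $\Db_T$. This holds in particular when $g\circ\fe$ is continuous and $\cK g\le g$, since then $\hat g=g$.

\begin{theorem}\label{main}
Let $\M$ be stable, let Assumption \ref{feller} hold, and let $g$ be bounded and Borel.
\begin{itemize}
\item[(i)] If $W_1$ is a sub-solution and $W_2$ is a super-solution, then $W_1\le\vr\le W_2$ on $\D_1$.
\item[(ii)] If $g$ is compatible, then $\vr\circ\fe$ is continuous on $\Db$, and $\vr$ is a viscosity solution of \eqref{pde}--\eqref{lat}. Every viscosity solution equals $\vr$ on $\D_1$. There is a control, whose decisions are a Borel function of the current state, that is optimal from every $z\in\D$.
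\item[(iii)] If $g$ is not compatible, there is no viscosity solution.
\end{itemize}
\end{theorem}

If $\Lambda$ is bounded, then $\D_1=\D$. If $\M=\cP(U)$, then $\D_1$ is dense, so in (ii) $\vr$ is the only continuous solution on all of $\D$.

For probability measures $P,P'$ with densities $f,f'$ against a common measure, let $\sqrt{PP'}$ be the measure with density $\sqrt{ff'}$. Its mass $\rho(P,P')$ is the Hellinger affinity. Recall that
\begin{equation}\label{hel}
1-\rho(P,P')\le\|P-P'\|_{\rm TV}:=\sup_B|P(B)-P'(B)|\le\sqrt{1-\rho(P,P')^2}.
\end{equation}

\begin{theorem}\label{sharp}
Let $\M=\cP(U)$, and let $\{(a,u):u\in A_a\}$ be closed. Consider the conditions:
\begin{itemize}
\item[(C1)] $\gamma\mapsto\Upsilon(\gamma,\cdot)$ is continuous in total variation;
\item[(C2)] $a\mapsto\Upsilon(\gamma,A_a)$ is continuous for each $\gamma$;
\item[(C3)] $Q$ is weakly continuous, and $\rho(Q(t,x,a,\upsilon),Q(t,x,a,\upsilon'))$ is continuous in $(t,x,a,\upsilon,\upsilon')$.
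\end{itemize}
Together they imply Assumption \ref{feller}, hence all the conclusions of Theorem \ref{main}.

Conversely, suppose that $Q$ does not depend on $t$, and that
\begin{equation}\label{nondeg}
\int_{t_0}^T\Lambda(s,\lambda_1)\Lambda(s,\lambda_2)\,ds>0\quad\text{for some }\lambda_1\ne\lambda_2\text{ and }t_0\in[0,T)\text{ with }T-t_0<\ell .
\end{equation}
If, for every compatible $g$, $\vr$ is continuous and an optimal control exists from every state, then (C1)--(C3) hold.
\end{theorem}

Condition \eqref{nondeg} asks that two values of $\lambda$ allow disasters at a common date in the last $\ell$ units of time. A time-dependent coupon law fits the converse once a clock is added to $x$.

\section{Viscosity solution properties}

\subsection{Dynamic programming}

This subsection does not use Assumption \ref{feller}. Set
\[
I_\varphi(z,s):=\int_t^sp(z,\tau)\,\cJ\varphi(z_\tau)\,d\tau .
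\]
This makes sense for every prior, because $\int_t^sp(z,\tau)\Lb(z_\tau)\,d\tau=1-p(z,s)$. Define
\[
\cS^{s,j,a}\varphi(z):=I_\varphi(z,s)+p(z,s)\cK^{j,a}\varphi(z_s),\qquad \cS^\dagger\varphi(z):=I_\varphi(z,T)+p(z,T)g(z_T).
\]
Under the corresponding decision, each is the expectation of $\varphi$ after the next event, with $g$ in its place if the process ends. Let $\cS\varphi$ be the supremum over all decisions. If $\varphi=\hat g$ on $\D_T$, then
\begin{equation}\label{Shat}
\cS\varphi(z)=\max\Big\{I_\varphi(z,T)+p(z,T)\hat g(z_T),\ \sup_{t\le s<T}\big[I_\varphi(z,s)+p(z,s)\cK\varphi(z_s)\big]\Big\}.
\end{equation}

Let $N_{t}$ be the number of claims in $(t,T]$, and let $\mathbb P_m$ be the law of the claims under the prior $m$. We introduce
\[
\Psi(z):=\frac{\kappa(T-t)}{\ell}+\sum_{j\in\mathbf J}\frac{l_j}{\ell}+\kappa-|\mathbf J|,\qquad \eps_n(z):=\mathbb P_m\big[\Psi(z)+(\kappa+1)N_t\ge n\big].
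\]

\begin{lemma}\label{contr}
Under any control, the number of events is almost surely finite. We have $\eps_0=1$, and $\eps_n\to0$ uniformly when $m$ stays in a compact set. Let $\D'$ be $\D$ or $\D_1$, and let $C\ge0$. If two bounded universally measurable functions satisfy $\varphi-\varphi'\le C\eps_n$ on $\D'$, then $\cS\varphi-\cS\varphi'\le C\eps_{n+1}$ on $\D'$.
\end{lemma}

\begin{proof}
We have $0\le\Psi\le\kappa(1+T/\ell)$. Along a characteristic, $\Psi$ is non-increasing, and it does not jump at maturity dates. An issue lowers it by $1$, and a claim raises it by at most $\kappa$. So each event lowers the non-negative quantity $\Psi+(\kappa+1)N_t$ by at least $1$, which proves the first claim.

Next, $\mathbb P_m[N_t\ge k]\le\la m,1\wedge(Tw/k)\ra$. The right side is continuous in $m$ and decreases to $0$, so Dini's theorem gives the second claim.

Fix a decision at $z\in\D'$. Let $\Omega_1$ be the set on which a next event occurs, and let $Z_1$ be the state after it, with time $t_1$ and posterior $M_1$. Since $\mathbb E[\la M_1,w\ra;\Omega_1]\le\la m,w\ra$, we have $Z_1\in\D'$ almost surely on $\Omega_1$. Given $\theta$ and the past, the claims after $t_1$ are still Poisson. Hence $\eps_n(Z_1)$ is the conditional probability, given the history, that $\Psi(Z_1)+(\kappa+1)N_{t_1}\ge n$. Therefore
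\[
\mathbb E[(\varphi-\varphi')(Z_1);\Omega_1]\le C\,\mathbb E[\eps_n(Z_1);\Omega_1]\le C\eps_{n+1}(z).
\]
It remains to take the supremum over the decisions.
\end{proof}

We need the following facts from \cite[Lemma 7.30, Propositions 7.47, 7.48 and 7.50]{BS}. Upper semianalytic functions are universally measurable. They are stable under pointwise limits, sums, maxima, products with non-negative Borel functions, Borel substitutions, partial suprema and integration against Borel kernels. A finite partial supremum of such a function has universally measurable $\eps$-maximizers.

\begin{proposition}\label{dpp}
The function $\vr$ is the only bounded universally measurable solution of $\varphi=\cS\varphi$ on $\D$. If $\varphi_0(t,\cdot):=\hat g(T,\cdot)$, then $|\vr-\cS^n\varphi_0|\le2\|g\|\eps_n$.
\end{proposition}

\begin{proof}
The functions $\varphi_n:=\cS^n\varphi_0$ are upper semianalytic and bounded by $\|g\|$. By Lemma \ref{contr}, $|\varphi_{n+k}-\varphi_n|\le2\|g\|\eps_n$. So they converge to an upper semianalytic $V$ with $|V-\varphi_n|\le2\|g\|\eps_n$. The same lemma shows that $V=\cS V$ and that there is no other fixed point.

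Fix a control. Let $\xi_k$ be the value of $V$ after the $k$-th event if there are at least $k$ events, and $g(Z_T)$ otherwise. Since $V=\cS V$, the sequence $(\xi_k)$ is a bounded supermartingale. It equals $g(Z_T)$ for large $k$, so $J(z;\phi)\le V(z)$. If the $k$-th decision is an $\eps2^{-k}$-maximizer in $\cS V$ for each $k\ge1$, the same computation gives $J(z;\phi)\ge V(z)-\eps$. Thus $V=\vr$.
\end{proof}

\subsection{Continuity and existence of an optimal control}

Assumption \ref{feller} holds from here to the end of Section 5.

Let $z^n\to z$ in $\Db$ and $s_n\to s$, with $s_n\ge t_n$. Then $p(z^n,s_n)\to p(z,s)$ and $m^n_{s_n}\to m_s$. The sets of occupied slots along the two characteristics differ only during a time of vanishing length, so $x^n_{s_n}\to x_s$ by Gronwall's lemma. Looking at the ages, we obtain two properties.
\begin{itemize}
\item[(P1)] If $s>t$ is not a maturity date of $z$, then $z^n_{s_n}\to z_s$ in $\D$.
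\item[(P2)] In all cases, every subsequence has a further subsequence along which $z^n_{s_n}$ converges in $\Db$ to some $\bar z$ with $\fe\bar z=z_s$.
\end{itemize}

\begin{lemma}\label{Icont}
If $\varphi$ is bounded and continuous on $\D$, then $I_\varphi(z^n,s_n)\to I_\varphi(z,s)$.
\end{lemma}

\begin{proof}
Let $\sigma^n_\tau:=\mathbf 1_{\{\tau>t_n\}}\Lambda_\tau L_{t_n,\tau}m^n$, with mass $k_n(\tau)$. Define $\sigma_\tau$ and $k(\tau)$ from $z$ in the same way. For $\tau\ne t$ and each continuous $f\ge0$,
\begin{equation}\label{lscmass}
\liminf_n\la\sigma^n_\tau,f\ra\ge\la\sigma_\tau,f\ra .
\end{equation}
Moreover $\int_0^Tk_n=1-p(z^n,T)\to\int_0^Tk$. By Scheff\'e's argument, $k_n\to k$ in $L^1(0,T)$.

Along a subsequence of any given subsequence, $k_n(\tau)\to k(\tau)<\infty$ for almost every $\tau$. For such $\tau$, \eqref{lscmass} gives $\sigma^n_\tau\to\sigma_\tau$ weakly. The integrand of $I_\varphi(z^n,\cdot)$ is $\cN\varphi(\tau,x^n_\tau,b^n_\tau,\sigma^n_\tau)$. By (F1) and (P1), it converges almost everywhere to that of $I_\varphi(z,\cdot)$. It is dominated by $\|\varphi\|k_n$, so it converges in $L^1(0,T)$.
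\end{proof}

We recall \cite[Proposition 7.33]{BS}. Consider an upper semicontinuous function on a closed subset of $X\times Y$, with $X$ metrizable and $Y$ compact metrizable. Its supremum over $Y$ is upper semicontinuous and is attained by a Borel selector.

\begin{proposition}\label{cont}
If $g$ is compatible, then $\vr\circ\fe$ is continuous, $\vr=\hat g$ on $\D_T$, and there is an optimal control as in Theorem \ref{main}(ii).
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of bounded $\varphi$ on $\D$ such that $\varphi\circ\fe$ is continuous and $\varphi=\hat g$ on $\D_T$. Fix $\varphi\in\mathcal C$. The formula for $\cS\varphi$ makes sense on $\Db$, where it is invariant under $\fe$.

\emph{Step 1.} We show that $(z,s,j,a)\mapsto\cS^{s,j,a}\varphi(z)$ is upper semicontinuous. Let $z^n\to z$, $s_n\to s$ and $a_n\to a$. We may assume that slot $j$ is empty in $z^n_{s_n}$, and that $z^n_{s_n}\to\bar z$ as in (P2). Issuing in slot $j$ commutes with $\fe$. So (F2) and the continuity of $\varphi\circ\fe$ give
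\[
\cK^{j,a_n}\varphi(z^n_{s_n})\to\cK^{j,a}\varphi(\fe\bar z)=\cK^{j,a}\varphi(z_s).
\]
The claim follows from Lemma \ref{Icont}.

\emph{Step 2.} We show that $\cS\varphi\in\mathcal C$. The first term in \eqref{Shat} is continuous on $\Db$, by Lemma \ref{Icont}, (P2) and compatibility. It dominates each $\cS^{T,j,a}\varphi$, so the supremum in \eqref{Shat} may be extended to $s=T$. By Step 1, $\cS\varphi$ is upper semicontinuous.

By right-continuity of $s\mapsto\cS^{s,j,a}\varphi(z)$, the supremum may also be restricted to those $s\in(t,T)$ that are not maturity dates of $z$. For these, $\cS^{s,j,a}\varphi(z^n)\to\cS^{s,j,a}\varphi(z)$ by (P1). Hence $\cS\varphi$ is lower semicontinuous. It equals $\hat g$ on $\D_T$ by \eqref{Shat}.

\emph{Step 3.} Since $\varphi_0\in\mathcal C$, all the $\cS^n\varphi_0$ are in $\mathcal C$. They converge to $\vr$ uniformly over compact sets of priors, so $\vr\in\mathcal C$. By Step 1, $\cS^{s,j,a}\vr(z)$ has a Borel maximizer in $(s,j,a)$. Take this decision if its value exceeds $\cS^\dagger\vr(z)$, and take $\dagger$ otherwise. The sequence $(\xi_k)$ in the proof of Proposition \ref{dpp} is then a martingale, so this control is optimal.
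\end{proof}

\subsection{Sub- and super-solution properties}

Say that $z^n\to z$ \emph{strongly} in $\D_1$ if $z^n\to z$ and $\la m^n,w\ra\to\la m,w\ra$. In that case $wm^n\to wm$ weakly, hence $\Lambda_{t_n}m^n\to\Lambda_tm$ weakly and $\Lb(z^n)\to\Lb(z)$. A bounded upper semicontinuous $W$ is a decreasing limit of bounded continuous functions. So Assumption \ref{feller} and the compactness of $\A$ give
\begin{equation}\label{usc}
\limsup_n\cJ W(z^n)\le\cJ W(z),\qquad\limsup_n\cK W(z^n)\le\cK W(z).
\end{equation}
The symmetric inequalities hold for a bounded lower semicontinuous $W$.

If $z\in\D_1$, its characteristic stays in $\D_1$. It is strongly right-continuous, and strongly continuous between maturity dates. Moreover $p(z,\cdot)$ is $C^1$, with $\partial_sp(z,s)=-p(z,s)\Lb(z_s)$. For $t<T$, let $D^+W(z)$ and $D_+W(z)$ be the upper and lower limits of $(W(z_s)-W(z))/(s-t)$ as $s\downarrow t$.

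\begin{proposition}\label{exist}
If $g$ is compatible, $\vr$ is a viscosity solution. Otherwise there is no viscosity solution.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $z\in\D_1\setminus\D_T$, and let $\varphi$ be an upper test function. Then $D^+\varphi(z)\le\cT\varphi(z)$. For the term $\psi$, dominated convergence shows that the derivative exists and is given by $\cT$. For the last term, apply Fatou's lemma in the identity
\[
p(z,s)\la m_s-m,\chi\ra=(1-p(z,s))\la m,\chi\ra-\la m,(1-L_{t,s})\chi\ra .
\]
Likewise, $D_+\varphi\ge\cT\varphi$ for a lower test function.

\emph{Step 2.} Let $g$ be compatible. Decisions dated $t$ show that $\vr\ge\cK\vr$ on $\D$. With Proposition \ref{cont}, this gives \eqref{term} and \eqref{lat}.

By the flow property, $Y(s):=I_\vr(z,s)+p(z,s)\vr(z_s)$ is the supremum defining $\cS\vr(z)$, restricted to $\dagger$ and to the decisions dated $s$ or later. So $Y$ is non-increasing, which gives
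\[
D^+\vr(z)\le(\Lb\vr-\cJ\vr)(z).
\]
At a local minimum of $\vr-\varphi$, with $\varphi$ a lower test function, we have $\cT\varphi\le D_+\varphi\le D^+\vr$. The super-solution property follows.

Now let $\vr(z)>\cK\vr(z)$. By \eqref{usc}, the decisions dated close to $t$ are uniformly suboptimal, so $Y$ is constant near $t$. Hence $D^+\vr(z)=(\Lb\vr-\cJ\vr)(z)$. At a local maximum of $\vr-\varphi$, with $\varphi$ an upper test function, we have $D^+\vr\le D^+\varphi\le\cT\varphi$. This gives \eqref{visc}.

\emph{Step 3.} Suppose that a viscosity solution exists. By \eqref{term}, both of its envelopes equal $\hat g$ on $\D_T$, so $\hat g$ is continuous. Since $\hat g\ge\cK\hat g$, \eqref{lat} shows that $\hat g(z)\to\hat g(\fe\bar z)$ as $\D_T\ni z\to\bar z\in\Db_T$. As $\D_T$ is dense in $\Db_T$, the gain is compatible.
\end{proof}

\section{The comparison principle}

\subsection{Reduction to one characteristic}

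Let $\dist$ be a complete metric on $U$, bounded by $1$. We use Prokhorov's theorem in the following form, see \cite[Theorem 3.2.2]{EK}. A sequence of measures $\nu_n$ on $U$ with bounded masses is weakly relatively compact if
\begin{equation}\label{tight}
\inf_{K\text{ compact}}\ \limsup_n\ \la\nu_n,\dist(\cdot,K)\ra=0 .
\end{equation}

\begin{lemma}\label{varp}
Let $O$ be the product of a compact metric space and a closed subset of $\cP(U)$. Let $\Phi:O\to[-\infty,\infty)$ be upper semicontinuous, with a finite supremum. For each $\eps\in(0,1]$, there is a continuous $\chi:U\to[0,\eps]$ such that $\Phi-\la m,\chi\ra$ attains its maximum on $O$.
\end{lemma}

\begin{proof}
Let $\delta_k:=\eps2^{-k}/k!$ and $\Phi_0:=\Phi$. For $k\ge1$, choose $o_k\in O$, with measure component $m^k$, and then a non-empty compact set $K_k$, such that
\[
\Phi_{k-1}(o_k)\ge\sup\Phi_{k-1}-\delta_{k+1},\qquad m^k(U\setminus K_k)\le\delta_{k+1}.
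\]
Set $\Phi_k:=\Phi_{k-1}-\delta_k\la m,\dist(\cdot,K_k)\ra$. Let $\chi:=\sum_{k\ge1}\delta_k\dist(\cdot,K_k)$ and $\Phi_\infty:=\Phi-\la m,\chi\ra$. Since $\sum_{i>k}\delta_i\le2\delta_{k+1}$,
\[
\sup\Phi_\infty\ge\Phi_\infty(o_k)\ge\sup\Phi_{k-1}-4\delta_{k+1}.
\]
On the other hand, $\Phi_\infty\le\sup\Phi_{k-1}-\delta_k\la m,\dist(\cdot,K_k)\ra$. Along a maximizing sequence of $\Phi_\infty$, the upper limit of $\la m,\dist(\cdot,K_k)\ra$ is therefore at most $4\delta_{k+1}/\delta_k=2/(k+1)$. By \eqref{tight}, the sequence has a limit point in $O$. It is a maximizer, by upper semicontinuity.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{key}
Let $W$ be bounded and upper semicontinuous on $\D$. Let $z^0\in\D_1\setminus\D_T$, and let $\alpha>D^+W(z^0)$ be real. There are upper test functions $\varphi_i$, and local maximum points $\hat z^i\in\D_1\setminus\D_T$ of $W-\varphi_i$, such that
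\[
\hat z^i\to z^0\text{ strongly},\qquad W(\hat z^i)\to W(z^0),\qquad\limsup_i\cT\varphi_i(\hat z^i)\le\alpha .
\]
\end{lemma}

\begin{proof}
Write $y=(x,b)$ and $z^0=(t_0,y^0,m^0)$. Choose $\delta,\eta>0$ such that $t_0+\delta<T$, $z^0$ has no maturity date in $(t_0,t_0+\delta]$, and
\begin{equation}\label{slope}
W(z^0_s)-W(z^0)\le(\alpha-\eta)(s-t_0),\qquad s\in[t_0,t_0+\delta].
\end{equation}
Since $\M$ is locally closed, $z^0$ has a neighborhood $O$ in $\D$ of the form required in Lemma \ref{varp}. We may assume that $\mathbf J$ is constant and that $t\le t_0+\delta$ on $O$. Extend $s\mapsto(x^0_s,b^0_s)$ from $[t_0,t_0+\delta]$ to a $C^1$ curve $y(\cdot)$ on $[0,T]$ in the ambient Euclidean space. To do so, solve the same differential equation with $c$ frozen and with no constraint on the ages.

\emph{Step 1. The penalization.} Let $(f_k)_{k\ge1}$ be bounded continuous functions that separate the points of $\cP(U)$, and set
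\[
G_k(t,m):=\big\la m,\ L_{t,T}\,(f_k-\la m^0_T,f_k\ra)\big\ra .
\]
Since $\partial_tL_{t,T}=\Lambda_tL_{t,T}$, we have $\cT G_k=\Lb G_k$. For $t\ge t_0$, all the $G_k(t,m)$ vanish if and only if $L_{t,T}m$ is proportional to $L_{t_0,T}m^0$. Since $L_{t,T}>0$, this means that $m=m^0_t$.

Choose non-empty compact sets $K_k$ with $\la m^0,w\mathbf 1_{U\setminus K_k}\ra\le2^{-k}/k$, and set
\[
\chi_n:=w\Big(1+\sum_{k\le n}k\dist(\cdot,K_k)\Big).
\]
For $\eps\in(0,1]$ and $n\ge1$, consider the upper test function
\[
P_{n,\eps}(z):=n\Big[((t_0-t)^+)^2+|y-y(t)|^2+\sum_{k\le n}G_k(t,m)^2\Big]+\la m,\eps\chi_n+\chi_{n,\eps}\ra .
\]
This formula defines a lower semicontinuous function on $O$, equal to $+\infty$ outside $\D_1$. The continuous function $\chi_{n,\eps}:U\to[0,\eps]$ is chosen by Lemma \ref{varp}, so that $W-\alpha(t-t_0)-P_{n,\eps}$ attains its maximum on $O$ at some $z^n\in\D_1$.

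We have $\cT((t_0-t)^+)^2\le0$, and $\cT\la m,\chi\ra\le\Lb\la m,\chi\ra$ for $\chi\ge0$. The Lipschitz property of $\mu$ gives $\cT|y-y(t)|^2\le C|y-y(t)|^2$. Hence
\begin{equation}\label{TP}
\cT P_{n,\eps}\le(C+2\Lb)P_{n,\eps},
\end{equation}
with $C$ independent of $n$ and $\eps$. Also $P_{n,\eps}(z^0)\le C_0\eps$, where $C_0:=\la m^0,w\ra+2$. Comparing $z^n$ with $z^0$, we get
\begin{equation}\label{Pbound}
0\le P_{n,\eps}(z^n)\le W(z^n)-W(z^0)-\alpha(t_n-t_0)+C_0\eps .
\end{equation}

\emph{Step 2. The limit $n\to\infty$.} Fix $\eps$. The right side of \eqref{Pbound} is bounded. So the measures $wm^n$ have bounded masses, and $\la wm^n,\dist(\cdot,K_k)\ra\le C_\eps/k$ for $n\ge k$. By \eqref{tight}, along a subsequence, $wm^n$ converges weakly and $(t_n,y^n)$ converges. As $1/w$ is bounded and continuous, $z^n$ converges strongly to a point $(s_\eps,y,m)$ of $O\cap\D_1$.

The terms multiplied by $n$ force $s_\eps\ge t_0$, $y=y(s_\eps)$ and $G_k(s_\eps,m)=0$ for all $k$. The limit is therefore $z^0_{s_\eps}$. Upper semicontinuity, \eqref{slope} and \eqref{Pbound} give
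\begin{equation}\label{small}
\limsup_nP_{n,\eps}(z^n)+\eta(s_\eps-t_0)\le C_0\eps .
\end{equation}

\emph{Step 3. The limit $\eps\to0$.} By \eqref{small}, $s_\eps\to t_0$, so $z^0_{s_\eps}\to z^0$ strongly. Take $\eps=1/i$, and $n=n_i$ large in the corresponding subsequence. We obtain maximizers $\hat z^i$ that converge strongly to $z^0$, with $P_{n_i,1/i}(\hat z^i)\to0$. By \eqref{Pbound} and upper semicontinuity, $W(\hat z^i)\to W(z^0)$. For large $i$, the point $\hat z^i$ is interior to $O$, relative to $\D$. By \eqref{TP}, the functions $\varphi_i:=\alpha(t-t_0)+P_{n_i,1/i}$ have the required properties.
\end{proof}

\begin{lemma}\label{dini}
Let $z\in\D_1\setminus\D_T$.
\begin{itemize}
\item[(i)] If $W$ is a sub-solution and $W(z)>\cK W(z)$, then $D^+W(z)\ge(\Lb W-\cJ W)(z)$.
\item[(ii)] If $W$ is a super-solution, then $D_+W(z)\le(\Lb W-\cJ W)(z)$ and $W(z)\ge\cK W(z)$.
\end{itemize}
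\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{key} with any real $\alpha>D^+W(z)$. By \eqref{usc}, $W>\cK W$ at $\hat z^i$ for large $i$. So \eqref{visc} gives $\cT\varphi_i\ge\Lb W-\cJ W$ there. In the limit, \eqref{usc} yields $\alpha\ge(\Lb W-\cJ W)(z)$.

(ii) Suppose first that $D_+W(z)>-\infty$. Apply Lemma \ref{key} to $-W$ and $-\alpha$, for any real $\alpha<D_+W(z)$. Passing to the limit in the super-solution inequalities gives $\alpha\le(\Lb W-\cJ W)(z)$ and $W(z)\ge\cK W(z)$.

If $D_+W(z)=-\infty$, only the second inequality needs a proof. Let $s_n$ minimize $W(z_s)+n(s-t)$ on a short interval $[t,t+\delta]$. Then $s_n\to t$ and $W(z_{s_n})\le W(z)$. For large $n$ we have $D_+W(z_{s_n})\ge-n$, so the first case applies at $z_{s_n}$. Hence $W(z)\ge\liminf_n\cK W(z_{s_n})\ge\cK W(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Propositions \ref{cont} and \ref{exist}, it only remains to prove (i). For a function $W$ on $\D$, let $W^\circ$ equal $W$ for $t<T$ and $\hat g$ on $\D_T$. Fix $z\in\D_1\setminus\D_T$, and write $p(s)$ for $p(z,s)$.

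\emph{Step 1.} Let $W$ be a sub-solution. The function $s\mapsto p(s)\cJ W(z_s)$ is bounded. By \eqref{usc}, it is upper semicontinuous on each of the half-open intervals into which the maturity dates cut $[t,T)$. It is therefore a decreasing limit of bounded functions that are continuous on each of these intervals. Let $k$ be one of them.

Set $f(s):=\max\{W,\cK W\}(z_s)$ at maturity dates, and $f(s):=W(z_s)$ elsewhere. By \eqref{lat}, $f$ is upper semicontinuous on $[t,T]$. So, for $\eps>0$, the function
\[
Y(s):=p(s)f(s)+\int_t^sk(\tau)\,d\tau+\eps(s-t)
\]
attains its maximum at some $s^*\in[t,T]$. If $s^*<T$ and $W(z_{s^*})>\cK W(z_{s^*})$, then Lemma \ref{dini}(i) shows that the upper right derivative of $Y$ at $s^*$ is at least $\eps$. This is impossible. So either $s^*<T$ and $f(s^*)\le\cK W(z_{s^*})$, or $s^*=T$. In the second case, $f(T)\le\max\{\hat g,\cK\hat g\}(z_T)=\hat g(z_T)$. In view of \eqref{Shat}, both cases give
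\[
W(z)=Y(t)\le Y(s^*)\le\cS W^\circ(z)+\int_t^T\big(k(\tau)-p(\tau)\cJ W(z_\tau)\big)\,d\tau+\eps T .
\]
Let $k$ decrease and $\eps\to0$. We obtain $W^\circ\le\cS W^\circ$ on $\D_1$, the case $t=T$ being trivial.

\emph{Step 2.} Let $W$ be a super-solution. By \eqref{lat}, $s\mapsto W(z_s)$ is lower semicontinuous on $[t,T]$. Take now a piecewise continuous bounded $k$ that approximates $p(s)\cJ W(z_s)$ from below. By Lemma \ref{dini}(ii), the function
\[
s\mapsto p(s)W(z_s)+\int_t^sk(\tau)\,d\tau-\eps(s-t)
\]
has a negative lower right derivative at every point of $[t,T)$. Its minimum on any interval $[t,s]$ is thus attained at $s$. In the limit, $W(z)\ge I_W(z,s)+p(s)W(z_s)$ for all $s\in[t,T]$. We also have $W(z_s)\ge\cK W(z_s)$ for $s<T$, and $W(z_T)\ge\hat g(z_T)$. By \eqref{Shat}, $W^\circ\ge\cS W^\circ$ on $\D_1$.

\emph{Step 3.} Recall that $\vr=\cS\vr$. For a large constant $C$, Lemma \ref{contr} and induction on $n$ give
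\[
W_1^\circ-\vr\le C\eps_n\quad\text{and}\quad\vr-W_2^\circ\le C\eps_n\quad\text{on }\D_1 .
\]
Let $n\to\infty$. Since $W_1\le W_1^\circ$ and $W_2^\circ\le W_2$, the proof is complete. \qed

\section{Necessary and sufficient conditions on the laws}

We prove Theorem \ref{sharp}. In this section $\M=\cP(U)$, and the layers have a closed graph.

\subsection{Sufficiency}

We use a standard fact. A kernel that is continuous in total variation on a separable space is dominated by a countable mixture of its values, and it has a jointly Borel density.

\begin{lemma}\label{F1}
Conditions (C1) and (C2) imply (F1).
\end{lemma}

\begin{proof}
Let $\nu:=\sum_{k\ge1}2^{-k}\Upsilon(\gamma_k,\cdot)$ for a dense sequence $(\gamma_k)$, and let $q(\gamma,u)$ be the density of $\Upsilon$ against $\nu$. Let $z^n\to z$ in $\D$. For a bounded continuous $f$, the map $\theta\mapsto f(\theta)q(\gamma,\cdot)$ is bounded and continuous with values in $L^1(\nu)$. By Skorokhod's representation,
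\[
\la m^n,fq(\cdot,u)\ra\to\la m,fq(\cdot,u)\ra\quad\text{in }L^1(\nu(du)).
\]
If $a_n\to a$, the closed graph gives $\limsup_n\mathbf 1_{A_{a_n}}\le\mathbf 1_{A_a}$, and (C2) gives $\nu(A_{a_n})\to\nu(A_a)$. So the indicators of the layers of the running bonds also converge in $L^1(\nu)$.

Along a subsequence of any given subsequence, all these convergences hold $\nu$-almost everywhere, for $f=1$ and for $f$ in a countable convergence-determining class. For almost every $u$ with $\la m,q(\cdot,u)\ra>0$, the state after the claim $u$ then converges in $\D$. The densities $\la m^n,q(\cdot,u)\ra$ of the claim size converge in $L^1(\nu)$. Hence $\cN\varphi(z^n)\to\cN\varphi(z)$ for each bounded continuous $\varphi$.
\end{proof}

\begin{lemma}\label{F2}
Condition (C3) implies (F2).
\end{lemma}

\begin{proof}
Let $(t_n,x_n,a_n,m^n)$ converge to a limit indexed by $n=\infty$. Set
\[
Q_n(\theta):=Q(t_n,x_n,a_n,\upsilon),\quad P_n:=\int Q_n(\theta)\,m^n(d\theta),\quad R_n(\theta,\theta'):=\sqrt{Q_n(\theta)Q_n(\theta')}.
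\]
Then $P_n\to P_\infty$ weakly.

\emph{Step 1.} If $(\theta_n,\theta_n')\to(\theta,\theta')$, then $R_n(\theta_n,\theta_n')\to R_\infty(\theta,\theta')$ weakly. Indeed, for a continuous $f:\R\to[0,1]$,
\[
2\la\sqrt{PP'},f\ra=\inf_h\big(\la P,fh\ra+\la P',f/h\ra\big),
\]
where $h$ runs over the continuous functions bounded away from $0$ and $\infty$. For Borel $h$, this follows from the inequality between arithmetic and geometric means. The continuous case follows by density in $L^1(P+P')$. So the left side is weakly upper semicontinuous in $(P,P')$. Apply this to $f$ and to $1-f$. The masses converge by (C3), and the claim follows.

\emph{Step 2.} By (C3) and \eqref{hel}, each $Q_n$ is continuous in total variation. So
\[
m^n(d\theta)Q_n(\theta)(dr)=q_n(\theta,r)\,m^n(d\theta)P_n(dr)
\]
for some Borel $q_n$, and the posterior is $\pi_n(r)=q_n(\cdot,r)m^n$. Let $h$ be continuous on $U\times\R$ and bounded away from $0$ and $\infty$. Set
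\[
h_n(\theta,r):=h(\theta,r)\,\la m^n,h(\cdot,r)^2\ra^{-1/2},\qquad\tilde\pi_n(r):=h_n(\cdot,r)^2m^n .
\]
If $r_n\to r$, then $\tilde\pi_n(r_n)\to\tilde\pi_\infty(r)$. So the law of $(r,\tilde\pi_n(r))$ under $P_n$ converges to that of $(r,\tilde\pi_\infty(r))$ under $P_\infty$. By Fubini's theorem,
\[
\Gamma_n:=\int\rho(\pi_n,\tilde\pi_n)^2\,dP_n=\iiint h_n(\theta,r)h_n(\theta',r)\,R_n(\theta,\theta')(dr)\,m^n(d\theta)\,m^n(d\theta').
\]
Step 1 therefore gives $\Gamma_n\to\Gamma_\infty$.

\emph{Step 3.} Take a sequence of such functions $h$ that converges to $\sqrt{q_\infty}$ in $L^2(m^\infty\otimes P_\infty)$. Along a subsequence, for $P_\infty$-almost every $r$, $h(\cdot,r)$ converges in $L^2(m^\infty)$ to the unit vector $\sqrt{q_\infty(\cdot,r)}$. So, given $\eps>0$, we can choose $h$ with $\Gamma_\infty>1-\eps^2$. By \eqref{hel} and Jensen's inequality,
\[
\int\|\pi_n-\tilde\pi_n\|_{\rm TV}\,dP_n\le\sqrt{1-\Gamma_n}\le\eps
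\]
for all large $n$ and for $n=\infty$. The Prokhorov metric is bounded by the total variation distance. Testing against bounded Lipschitz functions and letting $\eps\to0$, we see that the law of $(r,\pi_n(r))$ under $P_n$ converges to that of $(r,\pi_\infty(r))$ under $P_\infty$.
\end{proof}

\subsection{Necessity}

Assume the hypotheses of the converse in Theorem \ref{sharp}. Each gain used below satisfies $\cK g\le g$ and has $g\circ\fe$ continuous, so it is compatible.

Let $f:U\to[0,1]$ be a continuous function of $\lambda$, equal to $1$ at $\lambda_1$ and to $0$ at $\lambda_2$. The function
\[
G_0(m):=2\sqrt{\la m,f\ra\la m,1-f\ra}
\]
is continuous and concave, with values in $[0,1]$. Suppose that a prior gives mass $1/2$ to each of two parameters with first components $\lambda_1$ and $\lambda_2$. If an observation has laws $P_1$ and $P_2$ under them, the Bayes formula gives
\begin{equation}\label{aff}
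\mathbb E[G_0(\text{posterior})]=\rho(P_1,P_2).
\end{equation}

\emph{Step 1. Condition (C1).} Take $g:=G_0(m)$. Jensen's inequality gives $\cK g\le g$. Start at time $t_0$ from the uniform prior on $(\lambda_1,\gamma,\upsilon)$ and $(\lambda_2,\gamma',\upsilon)$. The coupons carry no information, so the final posterior does not depend on the control. By \eqref{aff}, $\vr$ is the affinity of two Poisson laws. Write $\Lambda^i:=\Lambda(\cdot,\lambda_i)$. Summing over the number of claims, we find
\[
\vr=\exp\Big(-\frac12\int_{t_0}^T(\Lambda^1+\Lambda^2)\,ds+\rho\big(\Upsilon(\gamma,\cdot),\Upsilon(\gamma',\cdot)\big)\int_{t_0}^T\sqrt{\Lambda^1\Lambda^2}\,ds\Big).
\]
By \eqref{nondeg} and the continuity of $\vr$, the affinity in this formula tends to $1$ as $\gamma'\to\gamma$. With \eqref{hel}, this is (C1).

\emph{Step 2. Condition (C2).} Fix $l_0\in(0,\ell-T+t_0)$. Let $\eta$ be continuous on $[0,\ell]$, equal to $0$ on $[0,T-t_0]\cup\{\ell\}$ and to $1$ at $l_0+T-t_0$. Take $g:=\eta(l_1)$ if slot $1$ is occupied, and $g:=0$ otherwise. Start at time $t_0$ with the prior $\delta_{(\lambda_1,\gamma,\upsilon)}$, and with a bond of type $a$ and age $l_0$ in slot $1$. Under every control, the gain is the indicator that this bond survives. So
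\[
\vr=\exp\Big(-\Upsilon(\gamma,A_a)\int_{t_0}^T\Lambda^1\,ds\Big),
\]
and (C2) follows.

\emph{Step 3. Reduction of (C3).} Let $(x_n,a_n,\upsilon_n,\upsilon'_n)$ converge to a limit indexed by $n=\infty$. Fix $\gamma$, and let $\bar m^n$ be uniform on $(\lambda_1,\gamma,\upsilon_n)$ and $(\lambda_2,\gamma,\upsilon_n')$. For a continuous $G:\R\times\cP(U)\to[0,1]$, set $h_n:=\la\mathsf B(T,x_n,a_n,\bar m^n),G\ra$. We shall prove that
\begin{equation}\label{goal}
\limsup_nh_n\le h_\infty .
\end{equation}
Applied to $G$ and to $1-G$, this gives $h_n\to h_\infty$. For $G=G_0$, we get the continuity of the affinity, by \eqref{aff}. For $G=G(r)$ and $\upsilon_n=\upsilon'_n$, we get the weak continuity of $Q$.

Take $\eps<\ell\wedge T$ and $t:=T-\eps$. Let $z^n$ be the state at time $t$ with output $x_n$, no bond, and prior proportional to $\bar m^n/L_{t,T}$. Then $z^n\to z^\infty$. Let $\Omega_0$ be the set on which no claim occurs in $(t,T]$. Given $\Omega_0$, the parameter has law $\bar m^n$. The probability $\pi$ of $\Omega_0$ does not depend on $n$, and it tends to $1$ as $\eps\to0$. We assume that $\pi\ge4/5$.

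Let now $\eta:[0,\ell]\to[0,1]$ be continuous, with $\eta=1$ on $[0,\eps]$ and $\eta(\ell)=0$. Set $\Xi:=[0,\eps]\times\A$ and $\xi_0:=(\eps,a_\infty)$. For a continuous $q:\Xi\to\R_+$, define
\[
g_q:=\mathbf 1_{\{1\in\mathbf J\}}\,\eta(l_1)\Big[G(r_1,m)-1+\frac{3(l_1\wedge\eps)}{\eps}-q(l_1\wedge\eps,a_1)\Big]-3\sum_{j\in\mathbf J\setminus\{1\}}\eta(l_j),
\]
where $r_1$, $a_1$ and $l_1$ are the coupon, type and age in slot $1$. An issue in slot $1$ at time $T$ adds $G-1-q\le0$ to $g_q$. An issue in another slot adds at most $1-3$. So $\cK g_q\le g_q$. Moreover $\|g_q\|\le3\kappa+\|q\|$. Let $J_q$ and $\vr_q$ be the associated expected gain and value.

\emph{Step 4. Choice of $q$.} A control has \emph{type} $\xi=(l,a)\in\Xi$ if its first decision is $(T-l,1,a)$. We look for $q$ such that no control of type $\xi\ne\xi_0$ is optimal at $z^\infty$. Set
\[
R_q(\xi):=q(\xi)+\pi^{-1}\sup\{J_q(z^\infty;\phi):\phi\text{ has type }\xi\}.
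\]
For $\phi$ of type $\xi$, the contribution of $q$ to the gain on $\Omega_0$ is exactly $-q(\xi)$. Hence
\[
\|R_q-R_{q'}\|\le\frac{1-\pi}{\pi}\|q-q'\|\le\frac14\|q-q'\|,\qquad\|R_0\|\le4\kappa .
\]
For $\delta>0$, let $\omega_q(\delta)$ be the supremum of $R_q$ on $\{|\xi-\xi_0|\le\delta\}$, and let $\omega_q(0):=\omega_q(0+)$. Define
\[
(\mathcal Rq)(\xi):=\min\{1,|\xi-\xi_0|\}+\int_1^2\big[\omega_q(s|\xi-\xi_0|)-\omega_q(0)\big]\,ds .
\]
Since $\omega_q$ is bounded and non-decreasing, $\mathcal Rq$ is continuous and non-negative, and it vanishes at $\xi_0$. The map $\mathcal R$ is a contraction with constant $1/2$. Let $q$ be its fixed point. Then $\|q\|\le2\|\mathcal R0\|\le2+16\kappa$. So $\|g_q\|\le C:=2+19\kappa$, a bound that does not depend on $\eps$.

For $\xi\ne\xi_0$, the identity $q=\mathcal Rq$ gives the first inequality in
\[
R_q(\xi)-q(\xi)<\omega_q(0)\le\sup_\Xi(R_q-q)\le\pi^{-1}\vr_q(z^\infty).
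\]
The second holds because $q$ is continuous and $q(\xi_0)=0$. So no control of type $\xi\ne\xi_0$ is optimal at $z^\infty$.

\emph{Step 5. Conclusion.} By hypothesis, there is an optimal control at $z^\infty$ for $g_q$. It has type $\xi_0$ or no type. On $\Omega_0$, the gain is non-positive if no bond is issued, or if a slot other than $1$ is used. This covers the controls with no type. For type $\xi_0$, let $r$ be the first coupon. On $\Omega_0$, the gain is
\[
G\big(r,\mathfrak M_\upsilon(\bar m^\infty;r,T,x_\infty,a_\infty)\big)+2
\]
if no other bond is issued, and it is non-positive otherwise. In all cases,
\[
\vr_q(z^\infty)\le\pi(h_\infty+2)+C(1-\pi).
\]
From $z^n$, issue a bond $a_n$ in slot $1$ at once, and nothing afterwards. This gives
\[
\vr_q(z^n)\ge\pi\big(h_n+2-q(\eps,a_n)\big)-C(1-\pi).
\]
Since $\vr_q$ is continuous and $q(\eps,a_n)\to0$, we get $\limsup_nh_n\le h_\infty+2C(1-\pi)/\pi$. The numbers $h_n$ do not depend on $\eps$, so letting $\eps\to0$ proves \eqref{goal}. \qed

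\section{Examples}

We start from the hurricane model of \cite[Section 7]{B}. Its gain refunds the issue cost in proportion to the remaining life of each bond. So $\cK g\le g$ and $g\circ\fe$ is continuous, and this gain is compatible. Below, $E=(0,\infty)$, $A_a=[k(a),\infty)$ for a continuous $k>0$, and $h\ge0$ is a continuous seasonal profile.

\begin{example}
Let $\Lambda(t,\lambda)=h(t)(\lambda^1+\lambda^2t)$ with $\lambda\in\R_+^2$, so that the level and the trend are both unknown. Let the severity be generalized Pareto, with a fixed threshold and unknown positive scale and shape. Scheff\'e's lemma gives (C1), and the absence of atoms gives (C2). If the coupons satisfy (C3), Theorem \ref{main} applies with all joint priors, for instance those that correlate trend and severity. Comparison holds wherever $\lambda^1+\lambda^2$ has a finite mean.
\end{example}

\begin{example}
Let $U^\lambda=C([0,T])$ and $\Lambda(t,\lambda)=h(t)e^{\lambda(t)}$. Let $U^\gamma$ be the set of probability densities on $E$, with the $L^1$ distance. Then (C1) and (C2) hold, and neither parameter space is locally compact. By Fernique's theorem, $\la m,w\ra<\infty$ when $\lambda$ is Gaussian under $m$.
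\end{example}

\begin{example}
As in \cite{B}, let the coupon be $r=\varrho(a)(1+x^2+\xi)$, where the coordinate $x^2$ is a market risk premium and $\varrho\ge0$ is continuous. Let the law of the noise $\xi$ be continuous in $\upsilon$ for the total variation. If $\varrho>0$, the affinities do not depend on $(x,a)$, and (C3) holds. This is so even for a discrete noise, although $Q$ is then not continuous in total variation.

Suppose now that $\varrho$ vanishes at a limit of types where it is positive, as happens when the notional may go down to zero. If the law of $\xi$ is not constant in $\upsilon$, some affinity jumps to $1$ at that type, and (C3) fails. Under \eqref{nondeg}, some compatible gain then has a discontinuous value function, or no optimal control from some state.
\end{example}

\section{Benefits and limits}

Under (C1)--(C3) and for a compatible gain, the prior no longer has to be chosen in a conjugate family. Since $\vr$ is weakly continuous, its value at any prior is the limit of its values at finitely supported approximations. The probability measures carried by a given finite set form a stable set. So each approximation is a finite-dimensional problem, to which Theorem \ref{main} applies with $\D_1=\D$.

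We give no rate for this approximation, and the dimension still grows with $\kappa$. The bound on the number of running bonds is essential in Lemma \ref{contr}. Outside $\D_1$, the differential equation is not imposed; there, $\vr$ is characterized by the integral equation of Proposition \ref{dpp}. The same equation remains valid when Assumption \ref{feller} or compatibility fails. Finally, the converse in Theorem \ref{sharp} concerns all priors and all compatible gains, including gains that depend on the posterior. A particular gain, or a smaller stable set, may be well behaved without (C1)--(C3).

\end{document}
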